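# GRADIENT PROJECTION UNDER $L_{1,\infty}$-WEIGHT NORMALIZATION FOLLOWS THE LASSO PATH AND PRODUCES EXACT ZEROS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Wen et al. (2021) train a deep neural network (DNN) by projecting each hidden neuron onto an $L_1$ ball of radius $c$, with the output layer left free. A free output layer can undo the constraint, so dense minimizers exist for every $c$. We ask why the algorithm nevertheless returns zeros, and which variables it keeps. For regression with a smooth activation and small fixed $c$, we prove that a network of any depth and width approximately follows the whole Lasso path and converges to an interpolant. Its influential first-layer neurons use at most $n$ inputs in total, where $n$ is the sample size. For almost every response, these are exactly the inputs chosen by basis pursuit. For separable classification, we obtain exact zeros after finitely many iterations, for every $c$.

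*Key words and phrases:* Basis pursuit, deep neural networks, gradient projection, implicit regularization, Lasso, sparsity.

## 1. Introduction

Wen et al. (2021) bound the $L_1$ norm of the incoming weights of each hidden neuron by $c$, and enforce the bound by projection. In their experiments, the proportion of zero weights exceeds 90% for small $c$. Their theorems concern generalization and do not explain these zeros.

The optimization problem does not explain them either, because it leaves the output layer unconstrained. For ReLU or linear activations, rescaling shows that the function class does not depend on $c$. For smooth activations and more inputs than observations, there are dense interpolants strictly inside the constraint set (Remark 1). Moreover, every Lagrange multiplier vanishes at an interpolant. Thus, the nondegeneracy condition behind the classical identification of zeros (Burke and Moré (1988); Hare and Lewis (2004)) fails. Results on sparse minimizers of penalized networks (Ziyin and Wang (2023); Nakhleh and Nowak (2026)) do not apply, since they also penalize the output scale. Any explanation must come from the trajectory.

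The closest algorithm is that of Wu et al. (2020), who combine a free scale with projection onto a Euclidean sphere in a linear model and approach the minimum $L_2$ norm solution. Implicit $L_1$ regularization is best understood for diagonal linear networks. There, basis pursuit appears in the limit of vanishing initialization (Woodworth et al. (2020); Pesme and Flammarion (2023)). At a positive scale an error remains (Matt and Stöger (2025)), which weight normalization can make exponentially small (Chou, Rauhut and Ward (2024)). Berthier (2025) relates those trajectories to the Lasso path, exactly when the path is monotone. Exact basis pursuit is also achieved by solvers designed for it, which adjust an $L_1$ radius by root finding (van den Berg and Friedlander (2008)) or use Bregman iterations (Yin (2010)). For classification, Lyu and Li (2020) and Cai et al. (2025) describe limiting directions of unconstrained networks.

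We add three results. First, fully connected nonlinear networks follow the Lasso path without any monotonicity assumption, and select the basis pursuit variables *exactly* at a positive value of $c$. For a linear network with one hidden layer, the limit is the basis pursuit solution itself. Second, for one linear neuron, we give an explicit threshold on $c$, which is dimension-free for Gaussian designs. Third, for classification, we prove that zeros appear in finite time for every $c$. All three concern the discrete algorithm with a fixed step size.

Section 2 sets up the model, and Section 3 states the results. Section 4 isolates the mechanism, and Section 5 discusses limitations. Proofs are in the Supplementary Material.

## 2. The Model

### 2.1. Networks and the algorithm

The data are $(x_i,y_i)\in[-1,1]^{m_1}\times\mathbb R$, for $i=1,\dots,n$. Let $X$ have rows $(1,x_i^T)$ and columns $X_l$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_0$ for the number of nonzero entries.

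A network $f$ has activation $\sigma$, $k\ge1$ hidden layers of widths $d_1,\dots,d_k$, hidden matrices $V=(V_1,\dots,V_k)$, and output vector $a$. Each column of $V_\ell$ contains the incoming weights of one neuron, including its bias if it has one. Let $\Pi_c$ project every column onto the $L_1$ ball of radius $c$. For a training loss $L$, we study
$$V_{t+1}=\Pi_c\{V_t-\gamma\nabla_VL(V_t,a_t)\},\qquad a_{t+1}=a_t-\gamma\nabla_aL(V_t,a_t).\tag{2.1}$$
This is Algorithm 1 of Wen et al. (2021), with an ordinary gradient step for the unconstrained layer. The subscripts $s$ and $t$ always denote iterations.

### 2.2. Influential neurons

A neuron that the later layers disconnect receives no gradient and keeps its weights. In a deep network, we therefore distinguish such neurons from the others. Let $z_j$ be the preactivation of first-layer neuron $j$. We call it *$\delta$-influential* if
$$\min_{i\le n}\left|\frac{\partial f(x_i)}{\partial z_j}\right|\ge\delta\,c^{k-1}\|a\|_1 .$$
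For a 1-Lipschitz activation, $c^{k-1}\|a\|_1$ bounds the left side, so $\delta$ is a relative threshold. A neuron *uses* an input, possibly the constant input, if the corresponding weight is not exactly zero.

### 2.3. The design

We say that $X$ is in *general position* if, for every $\lambda\ne0$, the maximum of $|X_l^T\lambda|$ is attained by at most $\|\lambda\|_0$ columns. This holds almost surely if the inputs have a joint density, because any $r+1$ signed columns restricted to $r$ rows are then affinely independent. Compactness of the unit sphere in each coordinate subspace gives $\omega>0$ such that
$$\#\{l:|X_l^T\lambda|>\|X^T\lambda\|_\infty-\omega\}\le\|\lambda\|_0\quad\text{whenever }\|\lambda\|=1.\tag{2.2}$$

## 3. The Sparsity Theory

### 3.1. Exact variable selection for regression

Let $L=\frac12\sum_i\{y_i-f(x_i)\}^2$. In this subsection, only the first layer has biases. We assume the following.

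(A1). $\sigma$ is twice continuously differentiable, $\sigma(0)=0$, and $\rho=\sigma'(0)>0$.

(A2). $n\le m_1$, $X$ is in general position, and any $n$ of its columns are linearly independent.

(A3). The initial point is $(cU^0,a^0)$, where $U^0$ and $a^0$ do not depend on $c$, $\|U^0_\ell\|_{1,\infty}\le1$, and $y^TXU^0_1\cdots U^0_ka^0>0$.

Condition (A1) covers tanh, GELU, SiLU, and the identity. For $y\neq0$, the inequality in (A3) holds for almost every initialization, after changing the sign of $a^0$ if necessary.

Index the Lasso path by its residual norm:
$$\hat\beta(\varphi)=\operatorname{argmin}\{\|\beta\|_1:\|y-X\beta\|\le\varphi\},\qquad R(\varphi)=\|\hat\beta(\varphi)\|_1 .$$
Under (A2), the minimizer is unique: all minimizers have the same fit and are supported on the same set of at most $n$ independent columns (cf. Tibshirani (2013)). The function $R$ is Lipschitz and convex, and it vanishes exactly for $\varphi\ge\|y\|$. Hence, it is strictly decreasing on $[0,\|y\|]$, and $\hat\beta$ is continuous. The endpoint $\beta^*=\hat\beta(0)$ is the *basis pursuit* solution. Put $R^*=R(0)$.

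Let $\Phi=\sqrt{2L}$ be the residual norm of the network, and let $\beta=\rho^kV_1\cdots V_ka$ be its linear part.

**Theorem 1.** *Assume* (A1)–(A3). *There is $\eta_0>0$ such that, for every $\delta>0$, the following hold for all sufficiently small $c>0$ and all $0<\gamma\le\eta_0c^2$.*

(a) *The iterates* (2.1) *converge to an interpolant, and $\Phi_t\to0$ geometrically.*

(b) *$\|\beta_t-\hat\beta(\Phi_t)\|\le\delta$ for every $t$.*

(c) *At every iteration with $\Phi_t\le\|y\|-\delta$, and in the limit, the $\delta$-influential neurons together use at most $n$ inputs.*

(d) *If $d_1=1$, or if $k=1$ and $a^0$ has no zero entry, then* (c) *holds for all first-layer neurons.*

**Corollary 1.** *Take $\delta$ sufficiently small in Theorem 1. If $\beta^*$ has $n$ nonzero entries, as it does for almost every $y$, then the inputs used by the $\delta$-influential neurons of the limit are exactly the support of $\beta^*$. In case* (d) *with the identity activation, $\lim_t\beta_t=\beta^*$, whatever the size of its support.*

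**Remark 1.** These zeros are not forced by optimality. Under (A2), $X\beta=y$ has a solution with no zero entry. Factor it as $U_1\cdots U_k\alpha$, where each $U_\ell$ has no zero entry and $\|U_\ell\|_{1,\infty}<1$. The map $U_1\mapsto XU_1\cdots U_k\alpha$ is onto. By (S1) below and the implicit function theorem, there is a dense interpolant strictly inside the constraint set for small $c$, and therefore for every $c$.

**Remark 2.** In case (d), the sparsity rate of the first layer is at least $1-n/(m_1+1)$. Along the trajectory, the network is within $O(c)$ of its linear part. That approximation alone would show only that unwanted weights are small. Parts (c) and (d) show that they equal zero, even as the gradient vanishes.

### 3.2. An explicit threshold

The threshold on $c$ in Theorem 1 comes from compactness. For one linear neuron, we can give it explicitly. Here, $X$ is any matrix for which basis pursuit has a unique solution $\beta^*\ne0$. Put $R^*=\|\beta^*\|_1$ and
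$$\nu=\inf\left\{\frac{\|X(\beta-\beta^*)\|}{\|\beta-\beta^*\|}:\|\beta\|_1\le R^*,\ \beta\ne\beta^*\right\}.$$
The directions in this infimum form a polyhedral cone that meets $\ker X$ only at zero. Thus, $\nu>0$.

**Theorem 2.** *Let $L(w,a)=\frac12\|y-aXw\|^2$, with $\|w\|_1\le c$. Start from $w_0=0$ and $0<a_0\le R^*/(2c)$. If*
$$c^2\le\frac{\nu\,\|\beta^*\|_1^2}{34\,\|y\|},$$
*then, for all sufficiently small $\gamma$, we have $c|a_t|\le R^*$ for every $t$, and $a_tw_t\to\beta^*$.*

**Remark 3.** Suppose $X$ is an $n\times p$ standard Gaussian matrix and $y=X\beta^\natural$, where $\beta^\natural$ is $r$-sparse and $n\ge Cr\log(ep/r)$. With probability at least $1-2e^{-n/C}$, we have $\beta^*=\beta^\natural$, $\nu\ge\sqrt n/2$, and $\|y\|\le2\sqrt n\|\beta^\natural\|$, for a universal $C$ (Chandrasekaran et al. (2012)). Recovery is then exact whenever $c^2\le\|\beta^\natural\|_1^2/(136\|\beta^\natural\|)$. In contrast, if the projection never acts, $w_t$ stays in the row space of $X$. The only interpolant it can then reach is the one of minimum $L_2$ norm.

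### 3.3. Exact zeros for classification

Now let $y_i\in\{-1,1\}$, $M_i=y_if(x_i)$, and $L=\sum_i\log(1+e^{-M_i})$. Every layer may have biases, and the output bias is included in $a$.

(B1). $\sigma$ is twice continuously differentiable, $X$ is in general position, and $c>0$ is arbitrary.

(B2). The initial point is feasible and has $L<\log2$.

Define the approximate support vectors by $I_t(\delta)=\{i:M_i\le\min_{i'}M_{i'}+\delta\|a_t\|_1\}$, with the margins evaluated at iteration $t$.

**Theorem 3.** *Assume* (B1)–(B2), *and let $\gamma$ be sufficiently small. Then, $L_t\to0$. For every $\delta>0$ and all sufficiently large $t$, each $\delta$-influential neuron uses at most $|I_t(\delta)|$ inputs.*

**Remark 4.** Here, the network need not be close to linear. For one hidden tanh layer, the neurons that are not $\delta$-influential contribute $O(\delta\|a_t\|)$ to each margin. The proof shows that all margins exceed a fixed multiple of $\|a_t\|$. For small $\delta$, the sparse neurons and the output bias therefore classify the sample correctly by themselves.

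## 4. The Mechanism

Theorems 1 and 3 replace $L$ by an increasing transform $\Phi$ that is convex and Lipschitz in the network outputs. This changes the step sizes but not the iterates, and $\nabla\Phi$ need not vanish as $L\to0$.

For a closed convex set $K$ with normal cone $N_K$, define the *slope*
$$q(\xi)=\operatorname{dist}\{-\nabla\Phi(\xi),N_K(\xi)\}.$$
The first lemma is a weakly convex version of standard properties of the gradient mapping (Beck (2017, Chap. 10)).

**Lemma 1.** *Let $\xi\in K$, $\xi^+=\Pi_K\{\xi-h\nabla\Phi(\xi)\}$, and $v=\|\xi^+-\xi\|/h$. Suppose $-\Lambda I\preceq\nabla^2\Phi\preceq(\zeta/h)I$ on $[\xi,\xi^+]$, with $\Lambda\ge0$ and $0\le\zeta\le1$. Then,*
$$\Phi(\xi)-\Phi(\xi^+)\ge(1-\zeta/2)hv^2,\qquad v\le q(\xi),\qquad q(\xi^+)\le(1+\Lambda h)v .$$

Along a sequence of such steps, it follows that
$$q_t\le v_s\exp\Big(\sum_{s\le s'<t}\Lambda_{s'}h_{s'}\Big),\qquad s<t.\tag{4.1}$$

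**Lemma 2.** *Let $u$ belong to an $L_1$ ball centered at zero, and let $g$ be within distance $q$ of the normal cone at $u$. If $u_l\ne0$, then $|g_l|\ge\|g\|_\infty-2q$.*

The hidden layers move much faster than the output layer, so the slope is small at many iterations. Inequality (4.1) will extend this to *every* iteration after an initial phase. Lemma 2 and (2.2) then turn a small slope into exact zeros. Marion and Berthier (2023) also use two time scales, with the roles of the layers reversed.

## 5. Conclusion

In the settings studied here, the zeros produced by $L_{1,\infty}$-weight normalization come from the slow growth of the free output layer. In regression, that layer acts as an increasing Lasso radius, and the zeros persist through interpolation.

Our results assume full gradients and smooth activations, so they do not cover the ReLU experiments of Wen et al. (2021). Theorem 1 excludes biases beyond the first layer. For $k\ge2$, Theorem 3 does not assert that influential neurons exist. Extending the results to ReLU would require a replacement for (4.1), since the slope can jump upward at a kink.

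## Supplementary Material

### S1. Proofs of Lemmas 1 and 2

The vector $N^+=(\xi-\xi^+)/h-\nabla\Phi(\xi)$ lies in $N_K(\xi^+)$. Hence, $\langle\nabla\Phi(\xi),\xi-\xi^+\rangle\ge hv^2$, and Taylor's formula gives the first inequality. For $N\in N_K(\xi)$, we have $\xi=\Pi_K(\xi+hN)$. The second inequality follows because $\Pi_K$ is nonexpansive. Finally,
$$\nabla\Phi(\xi^+)+N^+=(I-h\bar H)(\xi-\xi^+)/h,$$
where $\bar H$ is the average Hessian on the segment. The spectrum of $I-h\bar H$ lies in $[0,1+\Lambda h]$, which proves Lemma 1.

A normal vector $N$ at $u$ satisfies $|N_l|=\|N\|_\infty$ on the support of $u$. Choosing $N$ with $\|g-N\|\le q$ proves Lemma 2. ∎

### S2. Proofs of Theorem 1 and Corollary 1

Constants $C$ depend only on the data, the architecture, $\sigma$, and $(U^0,a^0)$. Terms $o(1)$ tend to zero as $c\to0$, uniformly in $t$ and $\gamma\le\eta_0c^2$.

**Step 1: Rescaling.** Put
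$$U=V/c,\quad A=a/c,\quad \varepsilon=\rho^kc^{k+1},\quad\alpha=\varepsilon A,\quad\eta=\gamma/c^2 .$$
Then $U$ ranges over a fixed product $\mathcal U$ of unit $L_1$ balls, $\beta=U_1\cdots U_k\alpha$, and $\|\beta\|_1\le\|\alpha\|_1$.

Dividing the output of layer $\ell$ by $(\rho c)^\ell$ replaces its activation by $z\mapsto\sigma(\tau z)/(\rho\tau)$, where $\tau=c(\rho c)^{\ell-1}$. On bounded sets, this is within $O(c)$ of the identity in $C^2$. The vector of fitted values is therefore
$$F=H_c(U)\alpha,\qquad \|H_c-XU_1\cdots U_k\|_{C^2(\mathcal U)}\le Cc.\tag{S1}$$
In the variables $\xi=(U,A)$, iteration (2.1) is projected gradient descent on $\Phi=\|y-F\|$, with step $h_t=\eta\Phi_t$. Write $\lambda=(y-F)/\Phi$. Then,
$$\alpha_{t+1}-\alpha_t=\varepsilon^2h_tH_c^T\lambda_t.\tag{S2}$$

Let $T\le\infty$ be the first time that $\|\alpha_t\|_1>R^*+1$. For small $c$, (S2) gives $\|\alpha_t\|_1\le R^*+2$ up to and including $T$. In this region, the Jacobian $J$ and the second derivatives of $F$ in $\xi$ are at most $C(\|\alpha\|+\varepsilon)$. For small $\eta_0$, we thus have $h_t\le1$, and $\Phi\ge\Phi_t/2>0$ throughout step $t$. Since
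$$\nabla^2\Phi=\Phi^{-1}J^T(I-\lambda\lambda^T)J-\sum_i\lambda_i\nabla^2F_i,$$
Lemma 1 applies for $t<T$, with $\Lambda=C$ and $\zeta_t=C\eta(\|\alpha_t\|+\varepsilon)\le1$. In particular, $\Phi_t$ is nonincreasing.

**Step 2: Points of small slope.** Consider any sequence of points with $c\to0$, $\|\alpha\|_1\le R^*+2$, $\Phi>0$, $\limsup\Phi<\|y\|$, and $q\to0$. We claim that
$$\beta-\hat\beta(\Phi)\to0,\qquad\|\alpha\|_1-R(\Phi)\to0,\qquad\langle\lambda,F\rangle-\|X^T\lambda\|_\infty\|\alpha\|_1\to0.\tag{S3}$$

It suffices to check equality at each limit point $(U,\alpha,\lambda,\Phi)$. There, $y-X\beta=\Phi\lambda$, $\|\lambda\|=1$, and $\beta\ne0$. Put $g=X^T\lambda\ne0$, and define
$$g^{(\ell)}=U_\ell^T\cdots U_1^Tg,\qquad\alpha^{(\ell)}=U_{\ell+1}\cdots U_k\alpha,$$
with $g^{(0)}=g$ and $\alpha^{(k)}=\alpha$. Normal cones have closed graphs, so column $j$ of $U_\ell$ maximizes $u\mapsto\alpha_j^{(\ell)}\langle g^{(\ell-1)},u\rangle$ over the unit ball. That is,
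$$\alpha_j^{(\ell)}g_j^{(\ell)}=|\alpha_j^{(\ell)}|\,\|g^{(\ell-1)}\|_\infty .$$
Because $\beta\neq0$, no $\alpha^{(\ell)}$ vanishes. Hence, $\|g^{(\ell)}\|_\infty=\|g\|_\infty$ for every $\ell$, and $\langle g,\beta\rangle=\|g\|_\infty\|\alpha\|_1$. If $\|y-X\beta'\|\le\Phi$, then
$$\|g\|_\infty\|\beta'\|_1\ge\langle\lambda,y\rangle-\Phi=\langle g,\beta\rangle=\|g\|_\infty\|\alpha\|_1\ge\|g\|_\infty\|\beta\|_1 .$$
Thus, $\beta=\hat\beta(\Phi)$ and $\|\alpha\|_1=R(\Phi)$, which proves (S3).

**Step 3: Leaving the zero predictor.** Put
$$G_t=\|y\|-\Phi_t,\qquad P_t=\|\alpha_0\|+\sum_{s<t}\|\alpha_{s+1}-\alpha_s\|\ge\|\alpha_t\| .$$
By (A3), there is a constant $\kappa>0$ with $G_0\ge\kappa P_0$ for small $c$. Also, $\varepsilon\le P_0=o(1)$.

If $\|F\|\le\|y\|/2$, the angle between $y$ and $y-F$ is acute, with sine at most $\|F\|/\|y\|$. Hence, $\langle\lambda,y\rangle\ge\|y\|-\|F\|^2/\|y\|$. Consequently, there are constants $C_0$ and $P_*$ such that, while $P_t\le P_*$,
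$$\langle\lambda_t,F_t\rangle\ge G_t-C_0P_t^2,\qquad G_{t+1}-G_t\ge(1-C_0P_t)\|H_c^T\lambda_t\|(P_{t+1}-P_t).$$
The second inequality is Lemma 1, keeping only the displacement of $A$.

Set $C_1=C_0(1+\kappa)$. Decrease $P_*$ so that $(C_0+C_1)P_*\le\kappa/2$, $C_0P_*\le1$, and $\sqrt{d_k}P_*\le1$. Suppose $P_t\le P_*$ and $G_t\ge\kappa P_t-C_1P_t^2$. Then,
$$\|H_c^T\lambda_t\|\ge\langle\lambda_t,F_t\rangle/P_t\ge\kappa-(C_0+C_1)P_t\ge\kappa/2 .$$
It follows that $G_{t+1}-G_t\ge(\kappa-2C_1P_t)(P_{t+1}-P_t)$, so the bound on $G_t$ passes to $t+1$. Therefore, while $P_t\le P_*$, we have $G_t\ge\kappa P_t/2$, and $P_t$ grows by at least $\varepsilon^2\eta\kappa\|y\|/4$ per step.

Fix $b\in(0,P_*/3)$. Let $t_1$ and $t_2$ be the first times that $P_t\ge b$ and $P_t\ge2b$, respectively. For small $c$, both are finite and less than $T$, and
$$\Phi_t\le\|y\|-\kappa b/2\quad(t_1\le t\le T),\qquad\sum_{t_1\le s<t_2}h_s\ge\frac{b}{C\varepsilon^2}.\tag{S4}$$

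**Step 4: The slope is small at every later iteration.** Let $t$ be finite, with $t_2\le t\le T$. By (S4) and $h_s\le1$, there are $t_1\le t''<t'<t$ such that
$$1\le\sum_{t'\le s<t}h_s\le2,\qquad\varepsilon^{-1}\le\sum_{t''\le s<t'}h_s\le\varepsilon^{-1}+1 .$$
Lemma 1 gives $\sum_{s<T}h_sv_s^2\le2\|y\|$. Some step in $[t'',t')$ therefore has $v^2\le2\|y\|\varepsilon$. Its endpoint, at a time $s\le t'$, has $q_s\le C\sqrt\varepsilon$. By (S2) and (S3),
$$\|\alpha_t\|_1=\|\alpha_s\|_1+O(\varepsilon)=R(\Phi_s)+o(1).$$
On the other hand, (S1) gives $\|y-X\beta_t\|\le\Phi_t+Cc$. Hence,
$$R(\Phi_t+Cc)\le\|\beta_t\|_1\le R(\Phi_s)+o(1).$$
Since $\Phi_t\le\Phi_s$, and $R$ is continuous and strictly decreasing on $[0,\|y\|]$, we obtain $\Phi_s-\Phi_t=o(1)$.

In particular, $\Phi_{t'}-\Phi_t=o(1)$. By Lemma 1, some step in $[t',t)$ has $v=o(1)$. Now (4.1) gives
$$q_t=o(1),\qquad t_2\le t\le T.\tag{S5}$$
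Thus, (S3) holds uniformly over these iterations. It gives $\|\alpha_t\|_1\le R^*+o(1)$, so $T=\infty$.

**Step 5: Parts (a)–(c).** For $t\ge t_2$, (S3) and (S4) bound $\|\alpha_t\|_1$ away from zero. Since $n\le m_1$, (2.2) gives $\|X^T\lambda_t\|_\infty\ge\omega$. Hence, $\|H_c^T\lambda_t\|\ge\omega/2$ by (S3), and $v_t\ge\varepsilon\omega/2$. Lemma 1 yields
$$\Phi_t-\Phi_{t+1}\ge\max\left\{\frac{\eta\varepsilon^2\omega^2}{8}\Phi_t,\ \frac{\varepsilon\omega}{4}\|\xi_{t+1}-\xi_t\|\right\}.$$
The residual decays geometrically and the trajectory has finite length. This proves (a).

For $t<t_2$, we have $\|\beta_t\|\le Cb$ and $\Phi_t\ge\|y\|-Cb$. Choose $b$ so small that (b) holds at these times and $\Phi_t>\|y\|-\delta$. For $t\ge t_2$, part (b) follows from (S3).

For (c), let $u_j$ be column $j$ of $U_1$. The rescaling in Step 1 gives
$$c\,\frac{\partial f(x_i)}{\partial z_j}=\alpha_j^{(1)}+O(c),\qquad-\nabla_{u_j}\Phi=\alpha_j^{(1)}X^T\lambda+O(c).\tag{S6}$$
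If $j$ is $\delta$-influential at a time $t\ge t_2$, then $|\alpha_j^{(1)}|\ge\delta\rho^{-k}\|\alpha\|_1-O(c)$, which is bounded away from zero. By (S5) and Lemma 2, every input $l$ that it uses satisfies
$$|X_l^T\lambda_t|\ge\|X^T\lambda_t\|_\infty-o(1).$$
This condition does not involve $j$. By (2.2), at most $n$ inputs satisfy it when $c$ is small. For the limit, apply the result with $\delta/2$ and use continuity.

**Step 6: Part (d).** By the preceding argument, it suffices to bound every $|\alpha_j^{(1)}|$ away from zero for $t\ge t_2$. If $d_1=1$, use $|\alpha^{(1)}|\ge\|\beta\|_1$.

Let $k=1$. For $t<t_2$, we have $\langle\lambda_t,y\rangle\ge\|y\|/2$. For $t\ge t_2$,
$$\langle\lambda_t,y\rangle=\Phi_t+\langle\lambda_t,F_t\rangle\ge\Phi_t+\omega R(\Phi_t)-o(1).$$
Thus, $\langle\lambda_t,y\rangle$ exceeds a positive constant that does not depend on $\delta$.

Fix $j$. Put $u^*=\operatorname{sgn}(a_j^0)\beta^*/R^*$ and $g=X^T\lambda$. Nonexpansiveness of the projection and (S1) give, for one step,
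$$\|u_j^+-u^*\|^2\le\|u_j-u^*\|^2+2h\alpha_j\langle g,u_j-u^*\rangle+Ch|\alpha_j|(c+h),$$
$$(A_j^+)^2\ge A_j^2+2h\alpha_j\langle g,u_j\rangle-Cch|\alpha_j| .$$
While $A_j$ keeps its initial sign, $\alpha_j\langle g,u^*\rangle=|\alpha_j|\langle\lambda,y\rangle/R^*$. Subtract the inequalities and sum over time. For small $\eta_0$ and $c$, the quantity $B_t=|A_{j,t}|$ satisfies
$$B_t^2\ge B_0^2-4+\kappa'\varepsilon\sum_{s<t}h_sB_s,$$
with a constant $\kappa'>0$. Since $B_0=|a_j^0|/c$ is large and each step of $A_j$ is $O(\varepsilon)$, the sign never changes.

Let $\Theta_t=\sum_{s<t}h_s$ and $D_t=B_0/2+\kappa'\varepsilon\Theta_t/3$. For small $c$, we have $D_0^2\le B_0^2-4$ and $D_{t+1}^2-D_t^2\le\kappa'\varepsilon h_tD_t$. Induction gives $B_t\ge D_t$. Also, $\|A_t\|\le\|a^0\|/c+C\varepsilon\Theta_t$. Hence, $|\alpha_j|/\|\alpha\|$ is bounded away from zero, which proves (d). ∎

**Proof of Corollary 1.** Let $S$ be the set of inputs used by the influential neurons of the limit. By (S6), every other neuron has $|\alpha_j^{(1)}|\le C(\delta+c)$. Since $\beta_\infty=U_1\alpha^{(1)}$, its entries outside $S$ are $O(\delta+c)$. For small $\delta$ and $c$, part (b) shows that $S$ contains the support of $\beta^*$. Because $|S|\le n$, the first assertion follows. Its hypothesis holds unless $y$ lies in the span of $n-1$ columns.

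In case (d), let $S$ be the set of all inputs used. For the identity activation, $\beta_\infty$ and $\beta^*$ both solve $X\beta=y$ and are supported on $S$. They are equal by (A2). ∎

### S3. Proof of Theorem 2

Put $a^*=R^*/c$, $w^*=\beta^*/a^*$, $r=y-aXw$, $\Phi=\|r\|$, and $\theta=1-|a|/a^*$. We show by induction that
$$\Phi\le\|y\|,\qquad\Phi\le4\|y\|\theta.\tag{S7}$$
Both hold initially, and the second implies $|a|\le a^*$.

Choose $\gamma$ so small that the following hold:

- $\|\nabla^2L\|\le1/\gamma$ on $\{\|w\|_1\le c,\ |a|\le2a^*\}$;
- $\gamma\|Xw\|\le a^*/(4\|y\|)$ whenever $\|w\|_1\le c$;
- $\tau:=\gamma(\nu a^*)^2/18\le1$.

One step then changes $\theta$ by at most $\Phi/(4\|y\|)$, so it stays in this set. With $\xi=(w,a)$, the minimizing property of the projection gives
$$L(\xi^+)\le L(\xi)+\langle\nabla L(\xi),\xi'-\xi\rangle+\|\xi'-\xi\|^2/(2\gamma)\tag{S8}$$
for every feasible $\xi'$. In particular, $\Phi^+\le\Phi$.

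If $\Phi\le2\|y\|\theta$, then $\theta^+\ge\theta/2$, and (S7) is preserved.

Otherwise, $\theta\|y\|<\Phi/2$ and $|a|>a^*/2$. By symmetry, assume $a>0$. The identity $aX(w^*-w)=r-\theta y$ gives
$$\langle\nabla_wL,w^*-w\rangle\le-\Phi^2/2,\qquad\|w^*-w\|\le\frac{3\Phi}{\nu a^*}.$$
Take $\xi'=(w+\tau(w^*-w),a)$ in (S8). This yields
$$\Phi-\Phi^+\ge\frac{L(\xi)-L(\xi^+)}{\Phi}\ge\frac{\gamma(\nu a^*)^2\Phi}{72}.$$
Moreover, $\|Xw\|\le2\|y\|/a\le4\|y\|/a^*$, so
$$4\|y\|\,|\theta^+-\theta|\le16\gamma\|y\|^2\Phi/(a^*)^2 .$$
The assumption on $c$ says that $\nu(a^*)^2\ge34\|y\|$. Since $34^2>16\cdot72$, the decrease of $\Phi$ is at least the decrease of $4\|y\|\theta$. This proves (S7).

The iterates are bounded and, by Lemma 1 applied to $L$, their increments are square summable. Every limit point is therefore stationary. The first step strictly lowers the loss, so $a\ne0$ at such a point. Stationarity in $w$ gives $|\langle X^Tr,w\rangle|=c\|X^Tr\|_\infty$, and stationarity in $a$ makes this zero. Because $r$ lies in the range of $X$, it follows that $r=0$. Finally, $\|aw\|_1\le R^*$, so $aw=\beta^*$. ∎

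### S4. Proof of Theorem 3

We adapt the smoothed margin of Lyu and Li (2020). Constants may now depend on $c$ and the initial point. Put
$$\Phi=\log(e^L-1)=\log\sum_{\emptyset\ne I\subseteq\{1,\dots,n\}}\exp\Big(-\sum_{i\in I}M_i\Big),\qquad G=-\Phi .$$
As a function of $M$, this is convex, with bounded first and second derivatives. The vector $p=-\nabla_M\Phi$ consists of the inclusion probabilities of a random nonempty set. Hence,
$$0\le p_i\le1,\qquad\sum_ip_i\ge1,\qquad\langle p,M\rangle\ge G .$$
Also, $G\le\min_iM_i\le C\|a\|$, and $G_0>0$ by (B2). Iteration (2.1) is projected gradient descent on $\Phi$, with step $h_t=\gamma/(1+e^{G_t})$.

Let $P_t=\|a_0\|+\sum_{s<t}\|a_{s+1}-a_s\|$ and $\mu_t=G_t/P_t\le C$. For small $\gamma$, we have $P_{t+1}-P_t\le Ch_t\le1$. Since $V$ ranges over a compact set and $M$ is linear in $a$,
$$-CP_tI\preceq\nabla^2\Phi\preceq CP_t^2I$$
throughout step $t$.

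Suppose $\mu_t\ge\mu_0/2$. Linearity in $a$ gives $\|\nabla_a\Phi\|\ge\langle p,M\rangle/\|a_t\|\ge\mu_t$. In addition, $h_t\le\gamma e^{-\mu_0P_t/2}$. Lemma 1 thus applies with $\Lambda_t=CP_t$ and $\zeta_t\le C\gamma/P_t\le1$. It gives
$$G_{t+1}-G_t\ge(1-\zeta_t/2)\left\{\mu_t(P_{t+1}-P_t)+\frac{\|V_{t+1}-V_t\|^2}{h_t}\right\}.$$
Consequently,
$$\mu_{t+1}-\mu_t\ge\frac{\|V_{t+1}-V_t\|^2}{2h_tP_{t+1}}-C\gamma\left(\frac1{P_t}-\frac1{P_{t+1}}\right).$$
The last term telescopes. For small $\gamma$, induction gives $\mu_t\ge\mu_0/2$ for all $t$, and
$$\sum_th_tP_t\left(\frac{\|V_{t+1}-V_t\|}{h_tP_t}\right)^2<\infty.\tag{S9}$$

If $P_t$ were bounded, $h_t$ would be bounded below. This contradicts $P_{t+1}-P_t\ge h_t\mu_0/2$. Thus, $P_t\to\infty$. The quantities $G_t$, $\|a_t\|$, and $P_t$ are comparable, so $L_t\to0$. Furthermore, $h_tP_t\to0$ and $\sum_th_tP_t=\infty$.

For large $t$, choose $t'$ with $1\le\sum_{t'\le s<t}h_sP_s\le2$. Then $t'\to\infty$ as $t\to\infty$. By (S9), some $s\in[t',t)$ has $\|V_{s+1}-V_s\|/h_s=o(P_s)$. Since $\|a_{s+1}-a_s\|/h_s\le C$, we have $v_s=o(P_s)$. Inequality (4.1) gives
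$$q_t=o(\|a_t\|)$$
along the entire sequence.

For first-layer neuron $j$, the negative gradient of $\Phi$ is $X^T\lambda$, where $\lambda_i=p_iy_i\,\partial f(x_i)/\partial z_j$. These partial derivatives of $f$ are $O(\|a_t\|)$. All margins are positive and $p_i$ is proportional to $(1+e^{M_i})^{-1}$, so $p_i\le2e^{-\delta\|a_t\|_1}$ outside $I_t(\delta)$.

Let $\lambda'$ agree with $\lambda$ on $I_t(\delta)$ and vanish elsewhere. Then $\|\lambda-\lambda'\|=o(\|a_t\|)$. If $j$ is $\delta$-influential, $\sum_ip_i\ge1$ shows that $\|\lambda'\|/\|a_t\|$ is bounded away from zero. By Lemma 2, each input $l$ used by this neuron satisfies
$$|X_l^T\lambda'|\ge\|X^T\lambda'\|_\infty-o(\|\lambda'\|).$$
For large $t$, (2.2) allows at most $\|\lambda'\|_0\le|I_t(\delta)|$ such inputs. ∎
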